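# A Leave-One-Out Proof of the Sampling Bound for Robust Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

Cohen, Lobel and Perakis (2018) bound the probability that a pricing policy computed from $N$ independent demand samples fails to be $\epsilon$-robust. Their sampled problem is convex in $n\le N$ variables, and the true demand distribution is at most $k$ times the sampling distribution. We give a self-contained proof of this bound from one linear independence argument and one expectation, with neither Helly's theorem nor a union bound over subsamples. The sampled solution may be unique or selected lexicographically. The same argument yields their sample size requirement without its factor $\ln(2k/\epsilon)$. We also prove their convergence theorem, making explicit the continuity, support and uniqueness conditions that it needs.

*Key words:* robust pricing; scenario optimization; support constraints; leave-one-out

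## 1. Introduction

A seller who knows little about demand may want prices that perform well under every plausible demand shock. This goal imposes infinitely many constraints, and a practical remedy is to keep only a random sample of them. The seller then faces two questions. Does the computed policy approach the robust one as data accumulate? And with a fixed amount of data, how likely is the policy to miss its promised performance?

Cohen et al. (2018) answer both. Their main guarantee, Theorem 2 in their paper, answers the second question even when the samples do not come from the true distribution. Our purpose is to prove it as simply as possible.

### 1.1. Contributions

Let $b_N$ be the probability that $N$ samples produce a solution that is not $\epsilon$-robust. For the convex model of section 2, our proof has two steps.

1. Delete each sample in turn and solve the problem again. The nonzero displacements of the solution are linearly independent, so at most $n$ deletions move it.
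2. Count the remaining deletions and take an expectation. This gives
$$(N-n)\,b_N\le N(1-\epsilon/k)\,b_{N-1}.$$

The theorem is the product of these inequalities. The same inequalities show that $b_N$ decays geometrically once $N>2nk/\epsilon$, which gives the sample size directly.

The shortest earlier route that we know has five stages when written in full. One proves Radon's partition lemma, deduces Helly's theorem by induction, and applies it to find $n$ samples that reproduce the solution. One then takes a union bound over all subsamples of size $n$, and finally solves the resulting inequality for $N$. Our first step is about as long as Radon's lemma alone, and our second is about as long as the union bound. The induction, the reproducing subsample and the estimate of the binomial coefficient all disappear.

If Helly's theorem is taken for granted, the two proofs of the probability bound have similar length. Ours is complete at that length, and it gives a smaller sample size. The contribution is this economy of proof: we do not claim that the bounds are new.

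### 1.2. Literature Review

For $k=1$, the bound is due to Calafiore and Campi (2006). Their union bound parallels the sample compression argument in Floyd and Warmuth (1995), a connection explained by Margellos et al. (2015). Cohen et al. (2018) extend the bound to general $k$. We have not consulted the online supplement containing their proofs, so the comparison above is with the argument assembled from this wider literature.

Both of our steps have precedents. Calafiore and Campi (2005) use Helly's theorem to show that at most $n$ single deletions change the solution; see also Levin (1969). We obtain this count by applying the sign-splitting idea of Radon (1921) directly to the leave-one-out solutions. Leave-one-out counting is a classical way to bound the *expected* violation probability (Gärtner and Welzl 2001, Calafiore and Campi 2005). The closest work to our second step is Calafiore (2026, Equation (8)), which gives an exact leave-one-out identity for bounded nonnegative functions of the violation probability. Given the count, our recursion for $k=1$ follows from that identity. We prove the inequality directly and use it as the entire probabilistic part of the proof.

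Sharper bounds are known for $k=1$. Campi and Garatti (2008) obtain the optimal one by a considerably longer argument, and it implies the sample size in our Corollary 1 (see Campi et al. 2009). Bousquet et al. (2020) remove the logarithm with larger constants by a union bound over blocks of samples. The compression bound of Berger (2025) is what our recursion gives when started at the best sample size.

Convergence of sampled problems is studied by Seri and Choirat (2013) and Ramponi (2018), among others. Our proof of it is the standard cluster point argument for discretized semi-infinite programs (see, e.g., Reemtsen 1991). We include it so that both theorems are covered.

**1.2.1. Structure of the Paper.** Section 2 sets up the model, section 3 states the guarantees, and section 4 concludes. The proofs appear in the Appendix and use none of the results cited above. Theorems 1 and 2 and Corollary 1 are numbered as in Cohen et al. (2018).

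## 2. Model

We begin with a one-period example. A firm with no capacity limit posts a price $s\in[0,2]$ and sells $4-s-\delta$ units, where $\delta\in[0,2]$ is a demand shock. Given $N$ sampled shocks, it solves
$$\max_{s\in[0,2]}\ \min_{i\le N}\ s\,(4-s-\delta^{(i)}).\tag{1}$$
If $M$ is the largest sampled shock, the optimal price is $(4-M)/2$ and the optimal value is $(4-M)^2/4$. Deleting one sample therefore changes the solution only when that sample is the unique largest. Our proof rests on the fact that, in any dimension, only a few single deletions matter.

### 2.1. Model Definition

A pricing policy is a vector $s\in S\subset\mathbb R^{n-1}$, and the demand shock $\delta$ lies in a Borel set $U\subset\mathbb R^T$. Together they determine prices $p_t(s,\delta)$, $t=1,\dots,T$, and a real-valued performance measure $h(s,\delta)$. This measure may be revenue, negative regret, or the ratio of revenue to hindsight revenue. Write $x=(s,z)\in X=S\times\mathbb R$, where $z$ is the promised performance, and set
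$$g(x,\delta)=\max\{z-h(s,\delta),\,-p_1(s,\delta),\dots,-p_T(s,\delta)\}.$$
The robust pricing problem is
$$\max_{x\in X}\ z\quad\text{s.t.}\quad g(x,\delta)\le0\quad\forall\,\delta\in U.\tag{2}$$

**ASSUMPTION 1.** *The set $S$ is compact and convex, and (2) is feasible. The functions $h$ and $p_t$ are continuous in $s$ and Borel in $\delta$, and $g$ is convex in $x$.*

These are the properties of the pricing model used in section 4 of Cohen et al. (2018), where $n$ is written $n_x$.

### 2.2. Sampling-Based Optimization

Let $\delta^{(1)},\delta^{(2)},\dots$ be independent draws from a distribution $\mathcal P$ on $U$. For $N\ge1$, the sampled problem is
$$\max_{x\in X}\ z\quad\text{s.t.}\quad g(x,\delta^{(i)})\le0,\quad i=1,\dots,N.\tag{3}$$
If $(\bar s,\bar z)$ is feasible for (2), then the feasible points of (3) with $z\ge\bar z$ form a nonempty compact set. Hence (3) has an optimal solution.

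Cohen et al. (2018) take this solution to be unique. To cover ties as well, we maximize $z,s_1,\dots,s_{n-1}$ in that order and call the resulting point $x^N=(s^N,z^N)$.¹ We say that $y$ *beats* $x$ if $y$ is strictly larger in this lexicographic order. Then $x^N$ beats every other feasible point of (3). Moreover, a convex combination of points that beat $x$ also beats $x$, because vectors whose first nonzero entry is positive are closed under addition and positive scaling.²

## 3. Theoretical Guarantees

### 3.1. Existence and Convergence

Convergence requires that the samples be able to detect every violated constraint.

**ASSUMPTION 2.** *The function $g$ is continuous in $\delta$, and every nonempty relatively open subset of $U$ has positive probability under $\mathcal P$.*

Cohen et al. (2018) work with a continuous objective and a sampling density bounded below on $U$, the support of the shocks. Assumption 2 is the part of that setting that we need. Appendix A shows that convergence can fail if either half is dropped, even when the density is bounded below.

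**THEOREM 1.** *Under Assumptions 1 and 2, problem (2) attains its optimal value $z^*$. Almost surely, $z^N\to z^*$ and every cluster point of $(x^N)$ is optimal for (2). If (2) has a unique optimal solution $x^*$, as in Cohen et al. (2018), then $x^N\to x^*$ almost surely.*

The proof is in Appendix B.

### 3.2. Probabilistic Guarantees of the Sampled Solution

Assumption 2 plays no role in this subsection. Let $\mathcal Q$ be the true distribution of $\delta$, and fix $\epsilon\in(0,1)$.

**DEFINITION 1.** *The violation probability of $x$ is $V_{\mathcal Q}(x)=\mathcal Q\{\delta:g(x,\delta)>0\}$. The point $x$ is $\epsilon$-robust if $V_{\mathcal Q}(x)\le\epsilon$.*

**DEFINITION 2.** *The distribution $\mathcal P$ bounds $\mathcal Q$ with factor $k\ge1$ if $\mathcal Q(E)\le k\,\mathcal P(E)$ for every Borel set $E$.*

For $N\ge2$, let $y_i$ be the solution of (3) with constraint $i$ deleted, chosen by the same tie-breaking rule.

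**PROPOSITION 1.** *Under Assumption 1, the vectors $y_i-x^N$, indexed by those $i$ with $y_i\ne x^N$, are linearly independent. In particular, $y_i=x^N$ for at least $N-n$ indices $i$.*

This is the only place where convexity is used. We do not need the other indices to determine $x^N$. They may fail to do so, as in (1) when the largest shock occurs twice.

**THEOREM 2.** *Suppose that Assumption 1 holds and that $\mathcal P$ bounds $\mathcal Q$ with factor $k$. Then, for every $N\ge n$,*
$$\Pr\{V_{\mathcal Q}(x^N)\le\epsilon\}\ \ge\ 1-\binom Nn\Big(1-\frac\epsilon k\Big)^{N-n}.$$

The recursion behind this theorem also tells the seller how many samples to draw.

**COROLLARY 1.** *Under the hypotheses of Theorem 2, let $\beta\in(0,1)$. The solution $x^N$ is $\epsilon$-robust with probability greater than $1-\beta$ whenever*
$$N\ge\frac{2k}{\epsilon}\Big(n+\ln\frac1\beta\Big).\tag{4}$$
*In particular, this holds under the requirement of Cohen et al. (2018),*
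$$N\ge\frac{2k}{\epsilon}\ln\frac1\beta+2n+\frac{2nk}{\epsilon}\ln\frac{2k}{\epsilon}.\tag{5}$$

For instance, their two-period adjustable policy has $n=5$. With $k=1$, $\epsilon=0.1$ and $\beta=0.01$, condition (4) asks for 193 samples and (5) asks for 402. The three results of this subsection are proved in Appendices C–E.

## 4. Conclusion

For a convex sampled pricing problem, the finite-sample guarantee follows from comparing $N$ samples with $N-1$. Linear independence limits how many deletions can move the solution. Statistical independence limits how often a non-robust solution can satisfy the deleted constraint. Together they give one recursion, from which both the confidence bound and the sample size follow.

## Notes

¹ All events that we use are measurable. We have $z^N\ge t$ if and only if $\min_{s\in S}\max_i g((s,t),\delta^{(i)})\le0$. Likewise, $s_j^N\ge t$ if and only if
$$\min_{s\in S}\ \max\Big\{\max_i g((s,z^N),\delta^{(i)}),\ \ t-s_j,\ \ \sum_{l<j}|s_l-s_l^N|\Big\}\le0.$$
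Each minimum equals an infimum over a countable dense subset of $S$. The function $g$ is jointly Borel, being continuous in $x$ and Borel in $\delta$. Hence the coordinates of $x^N$ are measurable in turn, and $V_{\mathcal Q}$ is Borel by Fubini's theorem.

² Proposition 1 uses only these two properties of the order. The proofs therefore apply to any measurable tie-breaking rule given by a fixed order with these properties, such as choosing the optimal solution of least Euclidean norm.

## Appendix A: Illustration of the Role of Assumption 2

Consider example (1) with sampling density equal to 1 on $U$.

If $U=[0,1]\cup\{2\}$, then almost surely the shock 2 is never drawn. Thus $z^N\to9/4$, whereas $z^*=1$. Here continuity holds and the support condition fails.

If $U=[0,1]$ and demand is changed to $4-s-2\cdot\mathbf 1\{\delta=0\}$, then $z^N=4$ almost surely, whereas $z^*=1$. Here the support condition holds and continuity fails.

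## Appendix B: Proof of Theorem 1

Each nonempty member of a countable base of $U$ has positive probability, so it almost surely contains a sample. The samples are therefore almost surely dense in $U$. Fix such an outcome.

Every feasible point $(\bar s,\bar z)$ of (2) satisfies $\bar z\le z^N\le z^1$ for all $N$. Since $S$ is compact, $(x^N)$ is bounded. Let $x=(s,z)$ be any cluster point.

For each $i$ we have $g(x^N,\delta^{(i)})\le0$ whenever $N\ge i$, so $g(x,\delta^{(i)})\le0$. By density and continuity, $g(x,\delta)\le0$ for all $\delta\in U$. Also $z\ge\bar z$ for every feasible $(\bar s,\bar z)$. Hence $x$ is optimal for (2), and $z=z^*$.

Both convergence claims follow, because a bounded sequence with only one cluster point converges to it. ∎

## Appendix C: Proof of Proposition 1

Write $x=x^N$ and $I=\{i:y_i\ne x\}$. For $i\in I$, the point $y_i$ satisfies every constraint other than the $i$th. It also beats $x$, since $x$ is feasible for the problem that defines $y_i$.

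Suppose that $\sum_{i\in I}a_i(y_i-x)=0$ with $a\ne0$. After multiplying $a$ by a nonzero scalar, we may assume that the sets $A=\{i:a_i>0\}$ and $B=\{j:a_j<0\}$ satisfy $\sum_{i\in A}a_i=1\ge\sum_{j\in B}|a_j|$. Then
$$y:=\sum_{i\in A}a_i\,y_i\ =\ x+\sum_{j\in B}|a_j|\,(y_j-x).$$

The first expression is a convex combination of the $y_i$ with $i\in A$. So $y$ lies in $X$, beats $x$, and satisfies every constraint with index outside $A$.

The second expression is a convex combination of $x$ and the $y_j$ with $j\in B$. Since $A$ and $B$ are disjoint, $y$ also satisfies every constraint with index in $A$.

Thus $y$ is feasible for (3) and beats $x$, a contradiction. The vectors are therefore independent in $\mathbb R^n$, and $|I|\le n$. ∎

## Appendix D: Proof of Theorem 2

Let $b_N=\Pr\{V_{\mathcal Q}(x^N)>\epsilon\}$, and take $N>n$. By Proposition 1, at least $N-n$ of the points $y_i$ equal $x^N$, which satisfies all $N$ constraints. Hence
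$$(N-n)\,\mathbf 1\{V_{\mathcal Q}(x^N)>\epsilon\}\ \le\ \sum_{i=1}^N\mathbf 1\{V_{\mathcal Q}(y_i)>\epsilon,\ g(y_i,\delta^{(i)})\le0\}.$$

The point $y_i$ has the law of $x^{N-1}$ and is independent of $\delta^{(i)}$. By Definition 2, any fixed $y$ with $V_{\mathcal Q}(y)>\epsilon$ has $\mathcal P\{\delta:g(y,\delta)\le0\}\le1-\epsilon/k$. Each summand therefore has expectation at most $(1-\epsilon/k)\,b_{N-1}$, so
$$(N-n)\,b_N\le N\,(1-\epsilon/k)\,b_{N-1}.\tag{6}$$

Starting from $b_n\le1$, we obtain, for every $N\ge n$,
$$b_N\le\prod_{m=n+1}^N\frac{m\,(1-\epsilon/k)}{m-n}=\binom Nn\Big(1-\frac\epsilon k\Big)^{N-n}.\qquad∎$$

## Appendix E: Proof of Corollary 1

Put $\theta=\epsilon/(2k)$. For every integer $m>n/\theta$, inequality (6) gives
$$(1-\theta)\,b_m\le(1-n/m)\,b_m\le(1-2\theta)\,b_{m-1}\le(1-\theta)^2\,b_{m-1}.$$
Thus $b_m\le(1-\theta)\,b_{m-1}$. Condition (4) says that $\theta N\ge n+\ln(1/\beta)$, so $N>n/\theta$ and
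$$b_N\le(1-\theta)^{N-\lfloor n/\theta\rfloor}<e^{\,n-\theta N}\le\beta.$$

Finally, the right side of (5) minus that of (4) equals $(n/\theta)\,(2\theta+\ln(1/\theta)-1)$. This is positive because $\ln(1/\theta)\ge1-\theta$. Hence (5) implies (4). ∎
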